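# The depth of the best model in a boosting tree: undecidability and a sharp gap

Claude

*Autonomous unpublished manuscript*

**Abstract** The BoostingTree algorithm searches the tree formed by all constrained runs of a boosting algorithm. We ask how deep it has to go to find the best model, and show that no computable bound exists, even for AdaBoost with decision stumps on a fixed number of binary features. For every factor Γ there is an $e>0$ for which no algorithm can distinguish trees containing a model with training error at most $e$ from trees in which all errors are at least $\Gamma e$. This holds on data where unconstrained AdaBoost never gets below $\Gamma e$. For separable data we determine how much the search can save: the tree may contain a perfect model of length $k$ while AdaBoost needs $k^k2^{-O(k)}$ rounds, and this is essentially the largest possible gap.

**Keywords** Boosting · Tree search · Undecidability · Ranking

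## 1 Introduction

A boosting algorithm minimizes a convex loss, while its models are judged by a non-smooth measure such as the classification error or NDCG. Kocsis et al. (2013) address this mismatch by search. Imposing different constraints on the weak learner turns a boosting run into a tree of runs, and their BoostingTree algorithm explores this tree, guided by the measure of interest.

BoostingTree eventually generates every node, so its performance converges to that of the best model in the tree. Its authors expect that the rate of convergence can be bounded for suitable base algorithms and constraints. Any such bound depends on a question about the tree itself: *how deep is its best model?*

We answer this question in the setting of their illustrative example. The base algorithm is AdaBoost with decision stumps, a constraint names the feature to be split, and the measure is the training error. The depth cannot be bounded by any computable function of the sample size, even if the number of features is fixed and a constant-factor approximation is accepted. Consequently, no method of exploring this tree has a computable convergence rate. The proof encodes the unknowns of a Diophantine equation in the numbers of steps that a branch gives to different features.

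On separable data AdaBoost itself reaches zero error, and the search can only shorten the model. In the example of Kocsis et al. it replaces five stumps by three. We show that it can replace about $k^k$ stumps by $k$, and essentially no more.

After a review of related work in Sect. 2, Sect. 3 describes the tree and four small training sets. Section 4 assembles these into the undecidability proof. Separable data are treated in Sect. 5, and Sect. 6 concludes.

## 2 Related work

The closest result is Theorem 1 of Kocsis et al. (2013), by which BoostingTree is asymptotically at least as good as its base algorithm. It gives neither the limit nor a rate. Long and Servedio (2010) showed that the base algorithm can be very poor under label noise, which gives a reason to look at other branches. Rudin et al. (2004, 2007) studied AdaBoost as a dynamical system, including runs with non-greedy choices, with the margin as their measure.

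For the exponential loss the search is not needed to obtain a rate: Mukherjee et al. (2013) proved that AdaBoost comes within $\varepsilon$ of the infimum in $O(1/\varepsilon)$ rounds, with a constant depending on the data. Our counter is a weighted version of the three-point example in their lower bound. Our two-feature components are also instances of the matrix scaling iteration of Sinkhorn and Knopp (1967).

The hardness results we know for related problems are of NP type. Tamon and Xiang (2000) proved such a result for pruning a boosted ensemble, and Arora et al. (1997) did so for approximating the smallest training error of a halfspace. With a fixed number of binary features the latter problem is trivial, since there are only finitely many classifiers. Here we show that one cannot decide which of them occur in the boosting tree.

Several ideas in the reduction have precedents elsewhere. Bell et al. (2008) encoded Diophantine equations in the exponents of matrix products. Recovering multiplication from addition and a nonlinear function is a theme of Marker et al. (1992), and our positional encoding follows the knapsack reduction of Karp (1972). Section 5 uses the bounds on threshold weights due to Muroga et al. (1961), Håstad (1994), and Alon and Vũ (1997).

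## 3 The boosting tree of AdaBoost

A *table* is a function $P:\{\pm1\}^d\to\mathbb Q_{\ge0}$. Its arguments are called *rows*, and $|P|$ is its total weight. After clearing denominators, a table defines a training set with $P(\sigma)$ copies of the example $(\sigma,+)$ and equally many of $(-\sigma,-)$. Under a model $M(x)=\lambda\cdot x$, both examples have *margin* $\lambda\cdot\sigma$.

By this symmetry, constant stumps never receive nonzero weight. The nodes of the tree are therefore vectors $\lambda\in\mathbb R^d$, with root $0$. An AdaBoost step constrained to feature $j$ adds $\frac12\ln(W_+/W_-)$ to $\lambda_j$, where

$$W_\pm=\sum_{\sigma:\,\sigma_j=\pm1}P(\sigma)e^{-\lambda\cdot\sigma}.$$

The step minimizes $Z(\lambda)=\sum_\sigma P(\sigma)e^{-\lambda\cdot\sigma}$ in coordinate $j$, and a step of size $\alpha$ divides $Z$ by $\cosh\alpha$. The *edge* of the feature is $|W_+-W_-|/(W_++W_-)$. Unconstrained AdaBoost always takes a feature of largest edge, and we call its run the *base branch*.

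The model predicts $+$ when $M(x)\ge0$. Its training error is thus $E(\lambda)/|P|$, where

$$E(\lambda)=\sum_{\lambda\cdot\sigma<0}P(\sigma)+\frac12\sum_{\lambda\cdot\sigma=0}P(\sigma).$$

If $P(\sigma,\sigma')=P_1(\sigma)P_2(\sigma')$, then $Z$ factorizes, and steps and edges in one factor do not depend on the other. Hence *the nodes of a product of tables are exactly the tuples of nodes of its factors*.

Below, $R\ge2$ is a power of two, $L=\ln R$, and *heights* are positive integers. We write $\mathbb N=\{0,1,\dots\}$ and $\phi(x)=\operatorname{artanh}(1/x)$.

### 3.1 An illustrative example

A *counter* of height $h$ is the two-feature table

$$P(+,-)=R^h,\quad P(-,+)=R^{-h},\quad P(+,+)=\eta,\quad P(-,-)=0.$$

At a node $\lambda$, the weights AdaBoost gives to the first three rows are proportional to $(A,B,1)$, where

$$A=e^{2\lambda_2}R^h/\eta,\qquad B=e^{2\lambda_1}R^{-h}/\eta.$$

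A step on feature 1 replaces $B$ by $A+1$, and a step on feature 2 replaces $A$ by $B+1$. The root values satisfy $A_0=R^{2h}B_0$, and we may prescribe $B_0$ by choosing $\eta$.

The *reading* of the counter is $\lambda_1-\lambda_2-hL=\frac12\ln(B/A)$. It is negative at the root and after a step on feature 2. The positive readings are exactly the numbers

$$\phi(2A+1),\qquad A\in(A_0+2\mathbb N)\cup(B_0+1+2\mathbb N),$$

and we call $A$ the *position*. As the position grows, $\lambda_1+\lambda_2=\frac12\ln(AB\eta^2)$ tends to infinity.

Given an input $n\in\mathbb N$, put $\bar n=2n+1$, and let $N$ be a large integer. We use two kinds of counters.

- A *plain* counter has $B_0=2N$. Its positions are integers greater than $N$, and all sufficiently large integers occur.
- A *shifted* counter has $B_0=2N+1/\bar n$. Its positions exceed $N$ and have reduced denominator $\bar n$. All sufficiently large elements of $1/\bar n+1+2\mathbb Z$ occur.

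### 3.2 Three further components

A *coin* of height $h$ has one feature and $P(\sigma)=R^{h\sigma}$. Its only nodes are $0$ and $hL$. In the second case we say that it is *on*.

A *damper* of heights $h_1,h_2$ is the table

$$P(\sigma)=(2-\sigma_1\sigma_2)R^{h_1\sigma_1+h_2\sigma_2}.$$

Put $u_i=h_iL-\lambda_i$. The two *readings* of the damper are $-u_1$ and $-u_2$. Here $Z$ is proportional to $2\cosh u_1\cosh u_2-\sinh u_1\sinh u_2$. A step on feature 2 therefore sets $\tanh u_2=\frac12\tanh u_1$, and a step on feature 1 acts symmetrically. Both $u_i$ stay positive, and alternating steps drive them to zero. After a step on feature 1 we have $u_1-2u_2<0$. After a step on feature 2,

$$u_1-2u_2=\tfrac14u_1^3+O(u_1^5).\tag{1}$$

A *parity block* of height $h$ has three features. Call $\tau\in\{\pm1\}^3$ *even* if $\tau_1\tau_2\tau_3=1$, or equivalently if $\sum\tau_i\in\{3,-1\}$. The weight of $\tau$ is $R^{h\sum\tau_i}$, multiplied by $R$ if $\tau$ is even. Let $\xi=\lambda-(hL,hL,hL)$.

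The four even vectors sum to zero, and so do the other four. Hence $\xi=0$ minimizes $Z$, which is strictly convex and has compact sublevel sets. The minimum is positive, so along the base branch of this table all edges tend to zero, and therefore $\xi\to0$. In particular, there are nodes with arbitrarily small $\xi$.

## 4 Undecidability

Fix a recursively enumerable set $\mathcal U\subset\mathbb N$ that is not decidable, such as the halting set.

**Theorem 1** *There is an integer $d$ with the following property. For every $\Gamma>1$ there are a rational $e>0$ and a computable sequence of training sets $D_n$, each with $d$ binary features, such that:*

*(a) if $n\in\mathcal U$, some node of the boosting tree of $D_n$ has training error at most $e$;*

*(b) if $n\notin\mathcal U$, every node has training error at least $\Gamma e$;*

*(c) for every $n$, every node on the base branch has training error at least $\Gamma e$.*

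Thus the limiting error of BoostingTree cannot be computed within any constant factor. The answer to our question follows.

**Corollary 2** *For every computable function $\psi$, one of the sets $D_n$, of size $m$ say, has a node with error at most $e$, while all its nodes of depth at most $\psi(m)$ have error at least $\Gamma e$.*

*Proof* The numbers $e^{2\lambda_j}$ are rational at every node, so errors can be computed exactly. If the claim failed, we could decide whether $n\in\mathcal U$ by looking for an error below $\Gamma e$ among the nodes of depth at most $\psi(m)$. □

To prove Theorem 1, we first express membership in $\mathcal U$ by strict linear inequalities between readings. We then build a table whose training error checks these inequalities.

### 4.1 Arithmetic with counters

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is an integer polynomial $F$ such that $\nu\in\mathbb N$ belongs to $\mathcal U$ exactly when $F(\nu,\cdot)$ has an integer zero. To the equation $F=0$, add one saying that $\nu$ is a sum of four squares, and the equation $\theta(4\nu+2)=2$.

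Naming all intermediate results gives a fixed system in unknowns $a_1,\dots,a_r$. It consists of $a_1=1$ and equations of the types

$$\text{(A)}\quad a_i+a_j=a_k,\qquad\qquad\text{(B)}\quad a_ia_j=a_ka_l.$$

With each equation (B) we include unknowns $a_{i'},a_{k'}$ and the equations $a_i+a_j=a_{i'}$ and $a_k+a_l=a_{k'}$. Number the unknowns so that $a_2=a_1+a_1$, $a_3=\theta$ and $a_4=\theta+(4\nu+2)$. All unknowns other than $a_3,a_4$ are required to be integers.

If $n\in\mathcal U$, the system has a solution with $a_3,a_4\in1/\bar n+2\mathbb Z$. Conversely, every solution has $\theta=1/(2\nu+1)$ with $\nu\in\mathcal U$. So a solution in which $a_3$ has reduced denominator $\bar n$ shows that $n\in\mathcal U$.

The *arithmetic unit* is the product of the following components, with arbitrary heights:

- one damper;
- nine plain counters, with readings $z_1,z_3,\dots,z_{17}$;
- counters with readings $y_0,\dots,y_r$, of which those for $y_3,y_4$ are shifted and the rest are plain.

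We have $\operatorname{artanh}(s/k)=\sum_{j\text{ odd}}s^j/(jk^j)$. The matrix $(1/(jk^j))$, indexed by odd $j,k\le17$, is a rescaled Vandermonde matrix. Inverting it gives rational linear forms $S_1,S_3,\dots,S_{17}$ in the $z_k$ such that

$$z_k=\operatorname{artanh}(s/k)\text{ for all }k\quad\Longrightarrow\quad S_j=s^j+O(s^{19}).\tag{2}$$

A node of the unit *passes* if it satisfies the following tests.

- **(T1)** All $z_k$ and $y_i$ are positive, and $u_1<z_1$.
- **(T2)** $|z_1-kz_k|<16(u_1-2u_2)$ for $k=3,5,\dots,17$.
- **(T3)** $S_5<y_0<\frac54S_5$, and $|y_i-y_0|<S_9$ for all $i$.
- **(T4)** $|y_i+y_j-y_k-y_0|<S_{11}$ for each equation (A).
- **(T5)** $|(y_{i'}-y_i-y_j)-(y_{k'}-y_k-y_l)|<S_{17}$ for each equation (B).
- **(T6)** $y_1<y_0$ and $y_2-2y_1+y_0<20S_{15}$.

These are finitely many strict homogeneous linear inequalities in the readings. They do not depend on $n$, $R$ or the heights. First differences of $\phi$ will check the additions and second differences the multiplications, while the forms $S_j$ supply the tolerances.

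**Lemma 3** *Let $N=C\bar nR^{2h}$, where $h$ is the largest height in the unit and $C$ is a sufficiently large absolute integer constant.*

*(a) If $n\in\mathcal U$, there are passing nodes with all readings arbitrarily close to zero.*

*(b) If some node passes, then $n\in\mathcal U$.*

*(c) If the unit is a factor of a table, it never passes along the base branch of that table.*

*Proof* We start with (b), where all implied constants are absolute. By (T1), $z_1=\operatorname{artanh}s$, where $1/s$ is an integer greater than $N$. The damper has left its root, since there $u_1\ge\ln2>z_1$. By (T2), $u_1-2u_2>0$, so (1) applies and this quantity is $O(s^3)$.

Write $z_k=\phi(x)$ with $x$ an integer. Test (T2) gives $1/x=s/k+O(s^3)$, that is, $x=k/s+O(s)$. As $k/s$ is also an integer, $x=k/s$. By (2), $S_j=s^j(1+O(s^2))$ for all odd $j\le17$.

Now write $y_i=\phi(x_i)$ and define $a_i=(x_i-x_0)/2$. This is a difference of positions. It has reduced denominator $\bar n$ for $i=3,4$ and is an integer otherwise. By (T3), $x_0=\Theta(s^{-5})$ and $a_i=O(1/s)$. Taylor's formula gives

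$$y_i=y_0-\beta_1a_i+\beta_2a_i^2+O(|a_i|^3s^{20}),\tag{3}$$

where

$$\beta_1=\frac{2}{x_0^2-1}=\Theta(s^{10}),\qquad\beta_2=\frac{4x_0}{(x_0^2-1)^2}=4y_0^3\bigl(1+O(s^{10})\bigr).$$

The quadratic term in (3) is $O(s^{13})$ and the remainder is $O(s^{17})$.

Test (T4) now yields $a_i+a_j-a_k=O(s)$. The left side is a multiple of $1/\bar n$ and $s<1/(C\bar n)$, so it vanishes. Thus all equations (A) hold.

The linear terms therefore cancel in (T5), which yields $a_ia_j-a_ka_l=O(s^2)$. This multiple of $1/\bar n^2$ also vanishes, so all equations (B) hold.

Finally, (T6) gives $a_1>0$ and $2\beta_2a_1^2<(20+O(s^2))s^{15}$. Since $2\beta_2\ge(8-O(s^2))s^{15}$, we get $a_1=1$. We have found a solution of the system, and so $n\in\mathcal U$.

For (a), fix $n$ and a solution with $a_3,a_4\in1/\bar n+2\mathbb Z$. Let $u_1\to0$ through damper nodes satisfying (1). Choose an odd integer $1/s$ with $u_1<\operatorname{artanh}s<2u_1$, and set $z_k=\operatorname{artanh}(s/k)$. Choose an odd integer $A$ with $\phi(2A+1)\sim\frac98s^5$. Put the counter of $y_0$ at position $A$ and that of $y_i$ at position $A+a_i$. All these positions are reachable once $u_1$ is small.

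Test (T1) holds. In (T2) the left side is at most $(\frac83+o(1))u_1^3$, and the right side is $(4+o(1))u_1^3$. Since the $a_i$ are now fixed, (3) shows that the absolute values in (T3), (T4) and (T5) are $O(s^{10})$, $O(s^{15})$ and $O(s^{20})$, respectively. Also $y_1<y_0$, and $y_2-2y_1+y_0\sim8(9/8)^3s^{15}<12s^{15}$. By (2), all tests eventually hold.

For (c), note that a counter offers an edge of at least $1/2$ at its root. Afterwards it offers the edge $1/\max(A,B)$, which never increases. Suppose that the unit passes at a node of the base branch, and define $s$ as in (b). Then the counter of $z_1$ has offered an edge of at least $s$ at all earlier times.

The counter of $y_0$ is at a position $A=\Theta(s^{-5})$, so $A=\Omega(N^5)$. Its last step was not its first, since its root value satisfies $A_0\le2N^2$. That step therefore had edge $1/A=O(s^5)<s$, which contradicts the greedy choice. □

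### 4.2 The training set

Let $v\in\mathbb R^p$ list the readings of the unit. Write the tests as $c_t\cdot v>0$, $t\in\mathcal T$, scaled so that all coefficients are even integers. Fix an even $K\ge6$ with $K\ge3\max_t\|c_t\|_\infty$.

A margin involves each reading with coefficient $\pm1$, so we use $K$ copies of the unit to produce other coefficients. A branch may leave the copies in different states. The next lemma shows that this does not help it pass.

**Lemma 4** *Let $v^1,\dots,v^K\in\mathbb R^p$. Suppose that $\sum_{i,j}\sigma_{ij}v_i^j>0$ for every sign array whose vector of sums $(\sum_j\sigma_{ij})_i$ is one of the $c_t$. Then some $v^j$ satisfies all the tests.*

*Proof* Let $\mu_i$ be a median of $v_i^1,\dots,v_i^K$, and let $\Delta=\sum_j\|v^j-\mu\|_1$. Fix $t$. For each $i$, give the sign $+$ to the smallest $(K+c_{t,i})/2$ of these numbers and the sign $-$ to the rest.

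Suppose that $c_{t,i}\ge0$. The terms $\sigma_{ij}(v_i^j-\mu_i)$ are then nonpositive, except for the $c_{t,i}/2\le K/6$ smallest deviations in the upper half. These carry at most a third of that half's total deviation. The case $c_{t,i}<0$ is symmetric. Summing over $i$,

$$0<\sum_{i,j}\sigma_{ij}v_i^j\le c_t\cdot\mu-\Delta/3.$$

Choose $j$ with $\|v^j-\mu\|_1\le\Delta/K$. Then $c_t\cdot v^j\ge c_t\cdot\mu-\Delta/3>0$ for every $t$. □

Put $Q=2K+1$, $H=2Q^{p+1}$, and $h_i=2Q^i$ for $0\le i\le p$. For $t\in\mathcal T$ and $b\in\{3,-1\}$ define the even integer

$$\omega_{t,b}=bh_0+\sum_{i=1}^pc_{t,i}h_i.$$

Since $K\sum_{i=0}^ph_i<H/2$, we have $|\omega_{t,b}|<H/2$. The table $P_n$ of the training set $D_n$ is the product of:

- $K$ copies of the arithmetic unit, in which reading $i$ has height $h_i$ and $N$ is as in Lemma 3;
- a parity block of height $h_0$;
- a *selector* coin of height $H-\omega_{t,b}/2$ for each pair $(t,b)$;
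- a *master* coin, whose height is the sum of the selector heights minus $2H$.

There are at least four selectors, so the master height is positive. The number $d$ of features depends on neither $n$ nor $R$.

Call a row *mixed* if every counter shows $(+,-)$ or $(-,+)$. Such a row assigns a sign $\sigma_{ij}$ to reading $i$ of copy $j$; for a counter this is the sign of its first feature. The row also assigns signs $\tau$ to the parity block and a sign to each coin. Its *level* $\ell$ is the sum of all these signs, each multiplied by its height. Its weight is

$$\gamma R^{\ell+1}\text{ if $\tau$ is even},\qquad\gamma R^{\ell}\text{ otherwise},\tag{4}$$

where $1\le\gamma\le3^K$ comes from the dampers. At a node where all coins are on and copy $j$ has readings $v^j$, its margin is

$$\ell L+\sum_{i,j}\sigma_{ij}v_i^j+\tau\cdot\xi.\tag{5}$$

A *test row* is a mixed row in which the master shows $+$, exactly one selector $(t,b)$ shows $+$, and

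$$\sum_j\sigma_{ij}=c_{t,i}\ \text{ for all }i,\qquad\tau_1+\tau_2+\tau_3=b.$$

In particular, $\tau$ is even in every test row.

**Lemma 5** *The mixed rows of level zero are exactly the test rows and their negatives.*

*Proof* By negation we may assume that the master shows $+$. Let $J$ be the set of selectors showing $+$. The coins contribute $2H(|J|-1)-\sum_J\omega_{t,b}$ to the level, and all other components together contribute less than $H/2$ in absolute value. So level zero forces $J=\{(t,b)\}$ for a single pair. The level is then

$$2\Bigl[(\tau_1+\tau_2+\tau_3-b)+\sum_{i=1}^p\Bigl(\sum_j\sigma_{ij}-c_{t,i}\Bigr)Q^i\Bigr].$$

Each coefficient is an integer of absolute value less than $Q$. The sum therefore vanishes exactly when all the coefficients do. □

### 4.3 Proof of Theorem 1

Suppose that $n\in\mathcal U$. Turn all coins on, and bring all copies to the same passing node, with readings $v$ as small as needed (Lemma 3(a)). Then bring the parity block to a node with $\|\xi\|_1<\min_tc_t\cdot v$.

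A row of positive weight that is not mixed contains a counter showing $(+,+)$ and none showing $(-,-)$. Its margin tends to infinity as $v\to0$. By (5), mixed rows of positive level have positive margin for small $v$, and so do the test rows.

By Lemma 5, the remaining rows of positive weight have negative level or are negatives of test rows. In the latter $\tau$ is not even. By (4), each remaining row has weight at most $3^K$, and so

$$E(\lambda)\le3^K2^d.\tag{6}$$

Conversely, let $n$ be arbitrary and let $\lambda$ be a node with $E(\lambda)<R/2$. Every row of weight at least $R$ then has positive margin. This includes all test rows.

Each coin shows $+$ in some test row $\sigma$. Let $\sigma'$ be that row with the coin flipped. The row $-\sigma'$ has level at least 2, so it too has positive margin. The margins of $\sigma$ and $-\sigma'$ add up to twice the coin's coordinate of $\lambda$. Hence every coin is on.

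The four even vectors sum to zero, so one of them has $\tau\cdot\xi\le0$. Applying (5) to the test rows with this $\tau$ gives the hypothesis of Lemma 4. Some copy of the unit therefore passes. By Lemma 3(b) and (c), $n\in\mathcal U$ and $\lambda$ is not on the base branch. In cases (b) and (c) of the theorem we consequently have

$$E(\lambda)\ge R/2.\tag{7}$$

It remains to normalize. Let $W$ be the total weight of $P_n$ with every $\eta$ replaced by zero. This number does not depend on $n$. Since every $\eta$ is at most 1, we have $W\le|P_n|\le2^dW$. Choose $R\ge\Gamma\,3^K2^{2d+1}$ and put $e=3^K2^d/W$. Then (6) gives error at most $e$, and (7) gives error at least $R/(2^{d+1}W)\ge\Gamma e$. □

### 4.4 Application to ranking

Turn each copy of a row $\sigma$ into a query with a relevant document $\sigma$ and an irrelevant document $-\sigma$. With $\{0,1\}$-valued stumps, the score difference within this query is $\lambda\cdot\sigma$. RankBoost (Freund et al. 2003) then makes exactly the steps of Sect. 3, and with ties broken at random the expected NDCG@1 is $1-E(\lambda)/|P|$. Theorem 1 and Corollary 2 therefore also hold for the boosting tree of RankBoost, with $1-\mathrm{NDCG@1}$ as the error.

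## 5 Separable data

When the tree contains a perfect model, the base branch reaches one too, and we can compare their lengths. Part (a) below combines two classical estimates. Part (b) shows that the tree attains this bound up to a factor $2^{O(k)}$, and that a single greedy step can be responsible for the whole gap.

**Theorem 6** *(a) If a model with $k$ stumps classifies $m$ examples correctly, AdaBoost reaches zero training error within $2(k+1)^{k+3}\ln m+1$ rounds.*

*(b) For every large $k$ there is a training set with $k+1$ binary features and $\ln m=O(k^2\ln k)$ whose boosting tree has a zero-error node at depth $k$, while every zero-error descendant of AdaBoost's first model has depth at least $k^k2^{-O(k)}$.*

*Proof* (a) Adding a small constant stump makes all margins positive. So for some $r\le k+1$ stumps that are linearly independent on the sample, the polyhedron of weights giving all margins at least 1 is nonempty and has a vertex. By Cramer's rule and Hadamard's inequality, this vertex has $\ell_1$ norm at most $r^{r/2+1}$. Every round of AdaBoost thus has edge at least $r^{-r/2-1}$. After $T$ rounds the training error is at most $\exp(-Tr^{-r-2}/2)$ (Freund and Schapire 1997), which proves the claim.

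(b) Put $r=k-2$. Alon and Vũ (1997) proved that for every $q$ there is a threshold function on $\{\pm1\}^q$ all of whose integer representations contain a weight of absolute value at least $q^{q/2}2^{-O(q)}$. Take $q=r-1$, and treat the threshold as a further weight. This gives a function $\operatorname{sign}(w\cdot\sigma)$ on $\{\pm1\}^r$ with $w\cdot\sigma$ never zero. Let

$$\rho=\max_{\|v\|_1\le1}\ \min_{\sigma:\,w\cdot\sigma>0}v\cdot\sigma.$$

For a maximizer $v$, rounding $rv/\rho$ to integers changes no sign. Hence $\rho\le r^{-r/2}2^{O(r)}$. We take this rounded vector as $w$, and flip features so that $w\ge0$. As in (a), $\rho\ge r^{-r/2-1}$, so $Y=\|w\|_1^2$ satisfies $\ln Y=O(r\ln r)$.

Define $\alpha_j=\frac12\ln(1+w_j/Y)$. Then $|2Y\alpha\cdot\sigma-w\cdot\sigma|\le\frac12$, so $\alpha\cdot\sigma$ has the sign of $w\cdot\sigma$. Also $\|\alpha\|_1\le\frac12$.

The rows of the table are triples $(\sigma,\pi,\delta)\in\{\pm1\}^r\times\{\pm1\}^2\times\{\pm1\}$, with weights

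$$P(\sigma,\pi,\delta)=3^{1+\delta}\,g_\sigma(\pi)\prod_{j=1}^r\bigl(Y+w_j\mathbf 1\{\sigma_j=1\}\bigr).$$

On $\pi=(+,-),(-,+),(+,+),(-,-)$, the function $g_\sigma$ takes the values $5,3,1,0$ if $w\cdot\sigma>0$, and $0,0,9,0$ otherwise. Thus $\ln m=O(k^2\ln k)$.

Take one step on each of the first $r$ features. Since every $g_\sigma$ sums to 9, these steps give the weights $\alpha$ and make $\sigma$ uniform. The first three values of $\pi$ now have weights proportional to $(5,3,10)$. A step on $\pi_1$ has size $\frac12\ln5$ and changes the proportions to $(5,15,10)$. A step on $\pi_2$ then has the same size.

These two steps cancel when $\pi_1\ne\pi_2$, and such rows have margin $\alpha\cdot\sigma>0$. The other rows of positive weight have margin $\alpha\cdot\sigma+\ln5>0$. This is a zero-error node at depth $k$.

At the root, each $\sigma_j$ has edge at most $1/3$. The rows with $w\cdot\sigma>0$ carry at least half of the weight, so $\pi_1$ and $\pi_2$ have edges at most $2/3$. The feature $\delta$ has edge $4/5$, and AdaBoost selects it with weight $\ln3$. It is a separate factor of the table, so this weight never changes again.

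Consider a zero-error descendant at depth $T$. Let $v$ be its first $r$ coordinates, and let $S$ be the sum of the absolute sizes of all its steps. For $w\cdot\sigma>0$, the two rows with $\pi_1\ne\pi_2$ and $\delta=-1$ have average margin $v\cdot\sigma-\ln3$. All these averages are positive, so $S\ge\|v\|_1\ge1/\rho$.

One of the averages is at most $\rho S$, so $Z$ is at least $e^{-\rho S}/m$ times its initial value. By the convexity of $\ln\cosh$,

$$T\ln\cosh(S/T)\le\rho S+\ln m\le\rho S(1+\ln m).$$

Since $\ln\cosh x\ge\min(x,x^2)/3$ for $x\ge0$, we obtain $\min(1,S/T)\le3\rho(1+\ln m)$. The right side is less than 1 for large $k$. Therefore

$$T\ge\frac1{3\rho^2(1+\ln m)}\ge k^k2^{-O(k)}.\qquad\square$$

## 6 Conclusions

The boosting tree of AdaBoost can contain models far better than those on its base branch. They can have a training error smaller by an arbitrary factor, or reach zero error with $k$ stumps where AdaBoost needs about $k^k$. In the second case the short model is lost after the first greedy step, which supports the decision of Kocsis et al. to expand inner nodes as well as leaves. However, the depth of the most accurate model has no computable bound, and a search cannot in general know when to stop.

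Our training sets are artificial, and the constant $d$ is very large. The smallest number of features for which the problem is undecidable remains open. The proof also relies on the exponential loss with exact line search, so it does not cover shrinkage, LambdaMART or NDCGBoost. Finally, it would be useful to know whether a small random perturbation of the example weights restores a computable bound on the depth.
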